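# Cut Your Regrets: A Black-Box Reduction from the Dynamic Capacity Region to Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ cooperative agents that play an unknown game for $T$ turns, with rewards in $[0,1]$ that are i.i.d. given the action profile. Agent $n$ needs an average reward of $\lambda_n$, and its accumulated deficit is its quality of service (QoS) regret. We show that meeting all $N$ demands reduces to maximizing a fixed weighted sum of the rewards.

Suppose that a stochastic bandit algorithm has expected regret at most $B$ on every such sum. Using it as a black box, with one agent coordinating over a fixed connected graph, we achieve every $\boldsymbol\lambda$ in the closed dynamic capacity region with expected QoS regret $\mathrm{poly}(N,\log T)\,(B+\sqrt T)$. The black box needs no confidence bounds and no adversarial guarantee. It is started $O(N\log(NT))$ times, and the reduction adds $\mathrm{poly}(N,\log T)$ memory and computation per turn. We also prove that a factor of $\Omega(N)$ in front of $B$ is unavoidable.

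For arbitrary games with $K$ actions per agent, this gives the optimal QoS regret $\sqrt{K^NT}$, up to $\mathrm{poly}(N,\log T)$ factors, while storing only $\mathrm{poly}(N,\log T)$ numbers. If $B$ is known, the reduction also maximizes the sum of rewards subject to the QoS demands, with no feasibility margin.

## 1 Introduction

Consider a team of devices or robots, each of which was promised a certain average reward. The reward of each depends on the actions of all, in a way that must be learned during operation. Often no single action profile keeps all the promises, so the team has to share time between profiles. The vectors of promises that time-sharing can keep form the dynamic capacity region.

Bistritz and Bambos [1] showed how to learn to achieve the interior of this region. They view the deficit of each agent as a queue, freeze the queue lengths for an epoch, and run a bandit algorithm on the queue-weighted sum of rewards. Their bandit algorithm searches an unstructured set of $K^N$ profiles. They conclude by proposing to replace it with algorithms that exploit the structure of the game, and to optimize an objective on top of the QoS demands.

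Many bandit algorithms are available for this purpose, but the epoch architecture degrades their guarantees. Suppose that the algorithm has regret $\sqrt E$ in an epoch of length $E$. The usual analysis then pays $T/\sqrt E$ for restarting it and $\sqrt{ET}$ for using stale weights, which balances at $T^{3/4}$. Learning a time-sharing schedule first and committing to it gives $T^{2/3}$. Updating the weights every turn makes the weighted reward nonstationary, which voids the guarantee of a stochastic algorithm.

*This paper asks whether a team that can learn to maximize each fixed weighted sum of rewards can also achieve its whole capacity region, at the same rate and with comparable resources.*

### 1.1 Our Contributions

The answer is yes, up to factors polynomial in $N$ and $\log T$ and an unavoidable $\sqrt T$ term (Theorem 1). The action sets and the reward functions are arbitrary.

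**Our main observation is that the bandit algorithm does not have to follow the queues.** We keep a small library of profiles, and a polytope containing the weight vectors that the library cannot serve yet. The bandit algorithm is tuned to the center of this polytope, and the queues only decide when it gets to play. If a profile is good for the center but much worse for the queues, then it cuts off a constant fraction of the polytope. We detect such profiles by repeating each proposal for a random, heavy-tailed number of plays. Only $O(N\log T)$ cuts are possible, so restarts are rare.

We also prove the following.

- If the regret bound $B$ of the bandit algorithm is known, the same rate holds for max-min fairness and for maximizing the sum of rewards under QoS constraints (Theorem 3).
- Apart from communication delays, the reduction multiplies $B$ by $\tilde O(N^2)$. No algorithm can replace this by $o(N)$ for all families of games (Theorem 4).
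- Arbitrary finite games admit nearly optimal QoS regret with memory polynomial in $N$ and $\log T$ (Corollary 1). In the worst case, the guarantee of [1] requires a list of order $K^N$ profiles.
- If the bandit algorithm has a known regret bound $CT^\alpha$ with $\alpha<1$, then in the interior of the region all QoS regrets can be made zero from some time on, almost surely (Corollary 2).

### 1.2 Related Work

The model and the queuing viewpoint are from [1], which builds on max-weight scheduling [2]. Multiplayer bandits are surveyed in [3]. Fairness and QoS with a static action profile were studied in [4, 5].

Square-root rates for bandits with several objectives are known under stronger assumptions on the learner. One approach needs upper confidence bounds whose widths have a small sum [6, 7], and another needs online regression oracles [8]. Primal-dual methods treat the learner as a black box, but require low regret against an adaptive adversary [9, 10]. Foster et al. [11] characterize adversarial learnability through the convex hull of the model class. Their result is statistical, and does not transfer the running time or memory of a given stochastic algorithm.

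Other reductions call a single-objective solver repeatedly. To reach accuracy $\varepsilon$, first-order methods use $\mathrm{poly}(1/\varepsilon)$ calls [12], and cutting-plane methods use a number logarithmic in $1/\varepsilon$ [13, 14]. They do not control what each agent loses while the solver runs, which is the main difficulty here. To our knowledge, no earlier reduction preserves the regret rate given only a stochastic regret bound.

Our tools have well-known origins. We use exponential weights [15], shallow cuts [13], and the center-of-gravity method [16, 17]. Cutting planes were used for bandit convex optimization in [18]. Checking a cache before calling an oracle appears in lazy conditional gradient methods [19]. Random tests on many time scales appear in nonstationary learning [20]. Our condition on the learner is a form of satisficing regret [21]. Single-objective bandits with small memory were studied in [22].

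## 2 Problem Formulation

There are $N\ge2$ agents with arbitrary action sets. When they play the profile $\boldsymbol a$, a reward vector $\boldsymbol r\in[0,1]^N$ is drawn, independently of the past, from an unknown distribution that depends only on $\boldsymbol a$. Its mean is $\boldsymbol\mu(\boldsymbol a)$, and its coordinates may be correlated. Agent $n$ observes $r_n$. After each turn, it can exchange messages with its neighbors in a fixed connected graph $G$ of diameter $d(G)$.

We write $\Delta$ for the probability simplex in $\mathbb R^N$ and $y^+=\max\{y,0\}$. Logarithms are natural, and $\tilde O$ hides powers of $\log(NT)$.

**Definition 1.** The margin of a QoS vector $\boldsymbol\lambda\in[0,1]^N$ is

$$\delta(\boldsymbol\lambda)=\sup_{p}\min_n\Big(\sum_{\boldsymbol a}p(\boldsymbol a)\mu_n(\boldsymbol a)-\lambda_n\Big),$$

where $p$ ranges over finitely supported distributions on profiles. The closed dynamic capacity region is $\overline C=\{\boldsymbol\lambda\in[0,1]^N:\delta(\boldsymbol\lambda)\ge0\}$.

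The guarantees of [1] require $\delta(\boldsymbol\lambda)>0$.

**Definition 2.** The QoS regret of agent $n$ at turn $t$ is $R_n(t)=\big(\lambda_nt-\sum_{\tau\le t}r_n(\tau)\big)^+$.

For $\boldsymbol w\in\Delta$, let $h(\boldsymbol w)=\sup_{\boldsymbol a}\langle\boldsymbol w,\boldsymbol\mu(\boldsymbol a)\rangle$. A minimum is at most a weighted average, so

$$\langle\boldsymbol w,\boldsymbol\lambda\rangle\le h(\boldsymbol w)\qquad\text{for all }\boldsymbol\lambda\in\overline C,\ \boldsymbol w\in\Delta.\tag{1}$$

**Definition 3.** A *learner* is a possibly randomized procedure that is given a fixed $\boldsymbol w\in\Delta$ and chooses profiles $\boldsymbol a_1,\boldsymbol a_2,\dots$ based on their rewards. Over $S$ rounds, it has *regret at most $B$* if

$$\mathbb E\sum_{s=1}^S\big(h(\boldsymbol w)-\langle\boldsymbol w,\boldsymbol\mu(\boldsymbol a_s)\rangle\big)\le B\qquad\text{for every }\boldsymbol w\in\Delta.$$

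It has *shortfall at most $B$* for $\boldsymbol\lambda$ if

$$\mathbb E\sum_{s=1}^S\langle\boldsymbol w,\boldsymbol\lambda-\boldsymbol\mu(\boldsymbol a_s)\rangle^+\le B\qquad\text{for every }\boldsymbol w\in\Delta.$$

By (1), regret at most $B$ implies shortfall at most $B$ for every $\boldsymbol\lambda\in\overline C$. Both conditions concern only the game being played, with weights that never change.

The agents act in *steps* of $D$ turns. We take $D=2d(G)$ if a link can carry $O(N)$ numbers per turn, and $D=4N$ if it can carry only $O(1)$ numbers. An action counts as one number. We assume $T\ge2D$ and set

$$S=\lceil T/D\rceil,\qquad\Lambda=2\log(NS),\qquad J=2N\Lambda,\qquad\sigma(m)=\sqrt{\Lambda m}.$$

**Theorem 1.** *Let the agents run Algorithm 1 with a learner that has shortfall at most $B$ for $\boldsymbol\lambda$ over $S$ rounds. This holds, in particular, if $\boldsymbol\lambda\in\overline C$ and the learner has regret at most $B$. Then*

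$$\mathbb E\Big\{\max_{t\le T}\max_nR_n(t)\Big\}\le D\Lambda^2\Big(10N^2B+24N^{3/2}\sqrt S\Big).\tag{2}$$

*The algorithm does not need to know $B$. It starts the learner at most $J$ times and stores at most $J$ profiles outside the learner.*

## 3 Black-Box Max-Weight Algorithm

Algorithm 1 is run by Agent 1. It tracks the vector $\boldsymbol Z$ of signed deficits and turns it into queue weights $\boldsymbol x\in\Delta$.

A *record* consists of a profile $\boldsymbol a$, a number of plays $m$, and the sum $\boldsymbol\rho$ of the reward vectors from those plays. Its *surplus* is $\boldsymbol Y=\boldsymbol\rho-m\boldsymbol\lambda$.

A point $\boldsymbol c$ is *balanced* in a convex body $P\subset\mathbb R^N$ if every halfspace with $\boldsymbol c$ on its boundary contains at most $2/3$ of the volume of $P$. Grünbaum's theorem [16] states that the centroid has this property, even with $1-1/e$ in place of $2/3$. A balanced point lies in the interior of $P$.

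---

**Algorithm 1** Black-Box Max-Weight

**Initialization:** Let $P=P_0=\{\boldsymbol z\ge0:\sum_nz_n\le1\}$ and let $\boldsymbol c$ be balanced in $P$. Start the learner with weights $\boldsymbol c/\|\boldsymbol c\|_1$. Set $\boldsymbol Z=0$ and $\eta=\sqrt{2\log N/S}$. The library is empty and no trial is open.

**For each step $k=1,\dots,S$:**

1. Set $x_n=e^{\eta Z_n}/\sum_{n'}e^{\eta Z_{n'}}$ for all $n$.

2. **Replay:** If some library record satisfies $\langle\boldsymbol x,\boldsymbol Y\rangle+\sigma(m)\ge0$, play the profile of one such record and update that record.

3. **Trial:** Otherwise:

   (a) If no trial is open, open one. To do so, create an empty record for the learner's next profile, and independently draw $\ell\in\{1,\dots,S\}$ with $\mathbb P(\ell\ge m)=1/m$.

   (b) Play the profile of the open trial and update its record. If this is the record's first play, give the rewards to the learner.

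   (c) **Cut:** Test whether the record satisfies
   $$\max_{\boldsymbol z\in P}\langle\boldsymbol c-\boldsymbol z,\boldsymbol Y\rangle\ge4N\big(\sigma(m)-\langle\boldsymbol c,\boldsymbol Y\rangle\big).\tag{3}$$
   If it does, close the trial and move the record to the library. Set $P\leftarrow P\cap\{\boldsymbol z:\langle\boldsymbol z,\boldsymbol Y\rangle\le\sigma(m)\}$. Choose a new balanced $\boldsymbol c$, and restart the learner with weights $\boldsymbol c/\|\boldsymbol c\|_1$.

   (d) If (3) fails and $m=\ell$, close the trial and erase its record.

4. Set $\boldsymbol Z\leftarrow\boldsymbol Z+\boldsymbol\lambda-\boldsymbol r$, where $\boldsymbol r$ is the reward vector of this step.

---

An inequality added to $P$ never changes, although its record continues to be updated. The time between two cuts is an *epoch*. Replay steps may interrupt a trial, which then resumes where it stopped.

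### 3.1 Communication

The agents use a fixed breadth-first tree rooted at Agent 1. In each step, they repeat one profile for $D$ turns. The reward vector of the step is that of its first turn. These rewards travel up the tree, and the next profile travels down.

Each direction takes at most $d(G)$ rounds with long messages. With one indexed value per link per turn, pipelining takes at most $d(G)+N$ rounds in each direction. Both choices of $D$ therefore suffice. An initial block of $D$ turns distributes the first profile.

### 3.2 Computation and Memory

The library and the polytope take $O(NJ)$ numbers. Test (3) is a linear program with $N$ variables and $O(J)$ constraints.

An exact centroid is not needed. Suppose that a convex body is given by a membership oracle, with known inner and outer balls whose radii have ratio $\kappa$. Averaging random-walk samples then finds a balanced point with probability $1-\varepsilon$, in time polynomial in $N$, $\log\kappa$ and $\log(1/\varepsilon)$ [17]. Lemma 2 shows that $P_0/\sqrt S\subseteq P\subseteq P_0$, so this applies. With $\varepsilon=1/(JT)$, a possible failure of this routine adds at most 1 to (2).

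Hence, outside the learner, the memory and the number of arithmetic operations per step are polynomial in $N$ and $\log T$.

### 3.3 QoS Regret Guarantees

Theorem 1 follows from an inequality that assumes nothing about the learner or about feasibility. We state it for moving targets: whenever a trial closes, $\boldsymbol\lambda$ may be lowered coordinatewise within $[0,1]^N$, based on the history. Surpluses are always computed with the current target.

Let $\boldsymbol\lambda^k,\boldsymbol x^k,\boldsymbol a^k,\boldsymbol r^k$ be the target, queue weights, profile and rewards of step $k$. Let $\boldsymbol Z^k=\sum_{j\le k}(\boldsymbol\lambda^j-\boldsymbol r^j)$.

Let $I\le S$ be the number of trials opened. Trial $i$ has a profile $\boldsymbol a_i$, a length $\ell_i$, a polytope $P_i$, a center $\boldsymbol c_i$ and a target $\boldsymbol\lambda_i$. All of them are fixed while it is open. Define

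$$g_i=\langle\boldsymbol c_i,\boldsymbol\lambda_i-\boldsymbol\mu(\boldsymbol a_i)\rangle^+,\qquad\Gamma=\sum_{i=1}^Ig_i.$$

**Theorem 2.** *For any game, any learner and any such sequence of targets,*

$$\mathbb E\Big\{\max_{k\le S}\max_n\,(Z_n^k)^+\Big\}\le5N\Lambda\,\mathbb E\{\Gamma\}+23N^{3/2}\Lambda^2\sqrt S.$$

Moving targets let the agents optimize over the capacity region. They start with an optimistic target and lower it when the learner shows that it is out of reach.

**Theorem 3.** *Let $\boldsymbol\lambda\in\overline C$, let $\boldsymbol u\in[0,1]^N$ be nonzero, and let $\theta^*=\max\{\theta:\boldsymbol\lambda+\theta\boldsymbol u\in\overline C\}$. Suppose that a learner has regret at most $B$ over $S$ rounds, where $B\ge1$ is known. Then a variant of Algorithm 1, which does not know $\theta^*$, achieves*

$$\mathbb E\Big\{\max_{t\le T}\max_n\Big((\lambda_n+\theta^*u_n)t-\sum_{\tau\le t}r_n(\tau)\Big)^+\Big\}=\tilde O\Big(D\big(N^2B+N^{3/2}\sqrt S\big)\Big).$$

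With $\boldsymbol\lambda=0$ and $\boldsymbol u=(1,\dots,1)$, this is dynamic max-min fairness.

To maximize the sum of rewards subject to QoS, add a virtual agent with reward $\frac1N\sum_nr_n$ and demand zero, and let $\boldsymbol u$ be its unit vector. Weighted averages of the $N+1$ rewards are weighted averages of the original rewards, so the same learner applies. Theorem 3 then bounds both the QoS regrets and the loss in the objective, even when $\delta(\boldsymbol\lambda)=0$.

Some loss in the reduction is necessary. A single profile with Bernoulli$(1/2)$ rewards and $\lambda_n=1/2$ already has expected QoS regret $\Omega(\sqrt T)$, although $B=0$. The factor in front of $B$ must also grow with $N$.

**Theorem 4.** *For all integers $N\ge2$, $B\ge1$ and $T\ge N^2B$, there are a family of games with deterministic rewards and a QoS vector $\boldsymbol\lambda$ with the following properties. In every game of the family, $\boldsymbol\lambda\in\overline C$, and one fixed learner has regret at most $B$ for every horizon. Yet every algorithm, even a centralized one, has $\mathbb E\{\max_nR_n(T)\}\ge NB/4$ in some game of the family.*

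## 4 QoS Regret Analysis

The proof of Theorem 2 rests on four lemmas, which are proved in the appendix. The first is a Lyapunov bound. It shows that it suffices to control the queue-weighted loss.

**Lemma 1.** *For every $k\le S$,*

$$\max_nZ_n^k\le\sum_{j\le k}\langle\boldsymbol x^j,\boldsymbol\lambda^j-\boldsymbol r^j\rangle+\sigma(S).$$

The second bounds the number of epochs. It holds for every realization of the rewards.

**Lemma 2.** *The polytope always contains $P_0/\sqrt S$, and there are at most $J-1$ cuts.*

For the remaining lemmas, we generate the rewards as follows. When trial $i$ opens, we draw a *stack* of $S$ independent reward vectors from the distribution of $\boldsymbol a_i$, independently of $\ell_i$. Each play of that record, during the trial or later from the library, reveals the next vector in its stack. This does not change the law of the process. Let $\boldsymbol\rho_i(m)$ be the sum of the first $m$ vectors of the stack.

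The *clean event* $\mathcal E$ is the event that

$$\|\boldsymbol\rho_i(m)-m\boldsymbol\mu(\boldsymbol a_i)\|_\infty\le\sigma(m)\qquad\text{for all }i\le I,\ m\le S,\tag{4}$$

$$\sum_{j\le k}\langle\boldsymbol x^j,\boldsymbol\mu(\boldsymbol a^j)-\boldsymbol r^j\rangle\le\sigma(S)\qquad\text{for all }k\le S.\tag{5}$$

The sum in (5) is a martingale with respect to the revealed history, and each increment lies in a predictable interval of length 1. Hoeffding's inequality and the maximal Azuma–Hoeffding inequality give

$$\mathbb P(\mathcal E^c)\le(2NS^2+1)e^{-2\Lambda}\le1/S.\tag{6}$$

**Lemma 3.** *On $\mathcal E$, the replay steps satisfy*

$$\sum_{k\text{ replay}}\langle\boldsymbol x^k,\boldsymbol\lambda^k-\boldsymbol\mu(\boldsymbol a^k)\rangle^+\le4\sqrt{\Lambda JS}.$$

*Moreover, on $\mathcal E$, we have $\boldsymbol x^k\in P_i$ whenever step $k$ is a trial step of trial $i$.*

It remains to handle the trial steps. The learner controls the loss $g_i$ at the center, but the queue weights can be anywhere in $P_i$. Define the *excess* of trial $i$ by

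$$\zeta_i=\Big(\max_{\boldsymbol z\in P_i}\langle\boldsymbol z,\boldsymbol\lambda_i-\boldsymbol\mu(\boldsymbol a_i)\rangle-5Ng_i\Big)^+\in[0,1].$$

The learner may propose a new profile every time, so we cannot afford to estimate each excess. The random trial lengths avoid this. Up to factors of $N$ and $\Lambda$, a profile with excess $\zeta$ triggers a cut after $\zeta^{-2}$ plays, and it is granted that many plays with probability $\zeta^2$. Since cuts are few, the sum of the squared excesses is small.

**Lemma 4.** $\ \mathbb E\sum_{i=1}^I\zeta_i\le15N\sqrt{\Lambda JS}$.

## 5 Applications

### 5.1 Arbitrary Games with Polynomial Memory

**Corollary 1.** *Suppose that each agent has $K$ actions and that $\boldsymbol\lambda\in\overline C$. Then the agents can achieve*

$$\mathbb E\Big\{\max_{t\le T}\max_nR_n(t)\Big\}=\tilde O\big(N^2\sqrt{DK^NT}\big),$$

*while storing $\mathrm{poly}(N,\log T)$ numbers and using $\mathrm{poly}(N,\log T)$ arithmetic operations per turn.*

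For $K\ge2$ and $T\ge K^N$, this is optimal up to $\mathrm{poly}(N,\log T)$ factors, even among algorithms with unlimited memory. To see this, give Agent 1 the hard $K^N$-armed instances of [23], and set $\lambda_1$ to their common optimal mean. Give the other agents zero rewards and zero demands. The lower bound $\Omega(\sqrt{K^NT})$ then applies to $\mathbb E\{R_1(T)\}$.

### 5.2 Structured Games

A known single-objective guarantee can be inserted directly into Theorem 1. We give three examples.

**Complementary effort.** Suppose that actions are binary and every $\mu_n$ is supermodular. Every weighted sum is then supermodular, so the learner faces stochastic bandit submodular minimization, one of the problems suggested in [1]. Regret $\tilde O(N^{3/2}\sqrt S)$ is achievable for it [24]. Hence every $\boldsymbol\lambda\in\overline C$ is achieved with QoS regret $\tilde O(N^{7/2}\sqrt{DT})$.

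**Multicast rate selection.** A transmitter chooses a rate $a\in[0,1]$. If $a\le v_n$, receiver $n$ gets reward $a$ with probability $p_n$. Otherwise it gets zero. Sampling a receiver according to $\boldsymbol w$ turns this into stochastic posted pricing with at most $N+1$ unknown valuations. Regret $\tilde O(\sqrt{NS})$ is achievable for that problem [25]. Hence every $\boldsymbol\lambda\in\overline C$ is achieved with QoS regret $\tilde O(N^{5/2}\sqrt{DT})$.

**Approximation algorithms.** Suppose that, for some $\gamma\in(0,1]$, a learner satisfies $\mathbb E\sum_{s\le S}\big(\gamma h(\boldsymbol w)-\langle\boldsymbol w,\boldsymbol\mu(\boldsymbol a_s)\rangle\big)^+\le B$ for all $\boldsymbol w\in\Delta$. By (1), it has shortfall at most $B$ for every $\boldsymbol\lambda\in\gamma\overline C$. Hence (2) holds on all of $\gamma\overline C$.

### 5.3 Unknown Horizon and Interior Demands

**Corollary 2.** *Suppose that for every horizon $S$ a learner with regret at most $CS^\alpha$ is available, where $C$ and $\alpha\in[1/2,1)$ are known. Then there is an algorithm that knows neither the horizon nor the margin and satisfies the following.*

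1. *For every $\boldsymbol\lambda\in\overline C$, almost surely $\max_nR_n(t)=O(t^\alpha\log^3t)$ as $t\to\infty$.*
2. *If $\delta(\boldsymbol\lambda)>0$, then almost surely $R_n(t)=0$ for all $n$ and all sufficiently large $t$.*

## 6 Conclusion

We reduced the dynamic capacity region to stochastic bandits with a single fixed objective. Up to polynomial factors in $N$ and $\log T$, the reduction preserves computation, memory, and every regret rate of order $\sqrt T$ or larger. For a new class of games, it therefore suffices to learn weighted sums of the rewards.

Two limitations remain. First, the optimal factor in front of $B$ lies between $\Omega(N)$ and $\tilde O(N^2)$, apart from communication delays, and we do not determine it. Second, our implementation uses a fixed graph and a coordinator that sees the reported rewards, whereas [1] uses consensus and also treats random graphs. It would be interesting to distribute the polytope computation among the agents.

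## References

[1] I. Bistritz and N. Bambos. Queue up your regrets: Achieving the dynamic capacity region of multiplayer bandits. NeurIPS, 2022.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. IEEE Transactions on Automatic Control, 1992.

[3] E. Boursier and V. Perchet. A survey on multi-player bandits. arXiv:2211.16275.

[4] I. Bistritz, T. Z. Baharav, A. Leshem and N. Bambos. My fair bandit: Distributed learning of max-min fairness with multi-player bandits. ICML, 2020.

[5] S. Chandak, I. Bistritz and N. Bambos. Choose your battles: Distributed learning over multiple tug of war games. arXiv:2509.20147.

[6] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[7] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. NeurIPS, 2021.

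[8] A. Slivkins, K. A. Sankararaman and D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. COLT, 2023.

[9] N. Immorlica, K. A. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.

[10] M. Castiglioni, A. Celli and C. Kroer. Online learning with knapsacks: The best of both worlds. ICML, 2022.

[11] D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

[12] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík and R. Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.

[13] M. Grötschel, L. Lovász and A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[14] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. Journal of the ACM, 2008.

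[15] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences, 1997.

[16] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics, 1960.

[17] D. Bertsimas and S. Vempala. Solving convex programs by random walks. Journal of the ACM, 2004.

[18] A. Agarwal, D. P. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.

[19] G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. ICML, 2017.

[20] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

[21] T. Michel, H. Hajiabolhassan and R. Ortner. Regret bounds for satisficing in multi-armed bandit problems. TMLR, 2023.

[22] D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018.

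[23] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[24] T. Lattimore. Bandit Convex Optimisation. arXiv:2402.06535.

[25] N. Cesa-Bianchi, T. Cesari and V. Perchet. Dynamic pricing with finitely many unknown valuations. ALT, 2019.

# Appendix

## 7 Proof of Lemma 1

Let $L(k)=\frac1\eta\log\sum_ne^{\eta Z_n^k}$. Then $L(0)=\frac{\log N}\eta$ and $L(k)\ge\max_nZ_n^k$. Since $\lambda_n^k-r_n^k\in[-1,1]$, Hoeffding's lemma gives

$$L(k)-L(k-1)=\frac1\eta\log\sum_nx_n^ke^{\eta(\lambda_n^k-r_n^k)}\le\langle\boldsymbol x^k,\boldsymbol\lambda^k-\boldsymbol r^k\rangle+\frac\eta2.$$

Sum over the steps, and use $\frac{\log N}\eta+\frac{\eta S}2=\sqrt{2S\log N}\le\sigma(S)$. ∎

## 8 Proof of Lemma 2

Every surplus satisfies $\|\boldsymbol Y\|_\infty\le m\le S$. For $\boldsymbol z\in P_0/\sqrt S$, we therefore have

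$$\langle\boldsymbol z,\boldsymbol Y\rangle\le m/\sqrt S\le\sqrt m\le\sigma(m).$$

No cut removes such a point, so $\mathrm{vol}(P)\ge S^{-N/2}\,\mathrm{vol}(P_0)$ at all times.

Consider a cut from $P$ to $P'$, and write

$$b=\sigma(m)-\langle\boldsymbol c,\boldsymbol Y\rangle,\qquad q=\max_{\boldsymbol z\in P}\langle\boldsymbol c-\boldsymbol z,\boldsymbol Y\rangle.$$

Then $P'=\{\boldsymbol z\in P:\langle\boldsymbol z-\boldsymbol c,\boldsymbol Y\rangle\le b\}$, and (3) says that $q\ge4Nb$. In particular $\boldsymbol Y\ne0$. Since $\boldsymbol c$ is balanced, the set $H=\{\boldsymbol z\in P:\langle\boldsymbol z-\boldsymbol c,\boldsymbol Y\rangle\le0\}$ has volume at most $\frac23\mathrm{vol}(P)$.

If $b\le0$, then $P'\subseteq H$.

If $b>0$, let $\boldsymbol z_0$ attain the maximum that defines $q$. Every $\boldsymbol z\in P'$ satisfies $\langle\boldsymbol z-\boldsymbol z_0,\boldsymbol Y\rangle\le q+b$. By convexity, the map

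$$\boldsymbol z\mapsto\boldsymbol z_0+\frac q{q+b}(\boldsymbol z-\boldsymbol z_0)$$

sends $P'$ into $H$. Hence $\mathrm{vol}(P')\le(1+b/q)^N\,\mathrm{vol}(H)\le e^{1/4}\,\mathrm{vol}(H)$.

In both cases, $\mathrm{vol}(P')\le\frac23e^{1/4}\,\mathrm{vol}(P)\le e^{-1/8}\,\mathrm{vol}(P)$. The number of cuts is therefore at most

$$4N\log S=J-4N\log N\le J-1.\qquad∎$$

## 9 Proof of Lemma 3

Suppose that a record with $m$ previous plays is replayed at step $k$. Then $m\ge1$, and the replay condition together with (4) gives

$$\langle\boldsymbol x^k,\boldsymbol\lambda^k-\boldsymbol\mu(\boldsymbol a^k)\rangle\le\frac{2\sigma(m)}m=2\sqrt{\frac\Lambda m}.$$

A record that is replayed $v$ times thus contributes at most $\sum_{m=1}^v2\sqrt{\Lambda/m}\le4\sqrt{\Lambda v}$. There are at most $J$ library records and at most $S$ replays. The Cauchy–Schwarz inequality gives the first claim.

Now let $k$ be a trial step, and consider any library record, with profile $\boldsymbol a$. It fails the replay condition, so (4) gives $\langle\boldsymbol x^k,\boldsymbol\mu(\boldsymbol a)-\boldsymbol\lambda^k\rangle<0$.

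Let $m'$, $\boldsymbol Y'$ and $\boldsymbol\lambda'$ be its count, its surplus and the target at the time of its cut. Targets only decrease, so $\boldsymbol\lambda'\ge\boldsymbol\lambda^k$. Using (4) again,

$$\langle\boldsymbol x^k,\boldsymbol Y'\rangle\le m'\langle\boldsymbol x^k,\boldsymbol\mu(\boldsymbol a)-\boldsymbol\lambda'\rangle+\sigma(m')\le\sigma(m').$$

Thus $\boldsymbol x^k\in P_0$ satisfies every inequality added so far, and it lies in the current polytope. ∎

## 10 Proof of Lemma 4

Let $\mathcal F_i$ be generated by everything drawn before $\ell_i$ and the $i$-th stack. It determines whether $i\le I$, and if so it determines $\boldsymbol a_i,P_i,\boldsymbol c_i,\boldsymbol\lambda_i,g_i$ and $\zeta_i$.

Let $A_i$ be the event that (3) holds with $\boldsymbol Y=\boldsymbol\rho_i(m)-m\boldsymbol\lambda_i$ for some $m\le\ell_i$. If $A_i$ occurs, then trial $i$ ends in a cut, unless the horizon ends first. That exception affects at most one trial. By Lemma 2,

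$$\mathbb E\sum_{i\le I}\mathbb P(A_i\mid\mathcal F_i)=\mathbb E\sum_{i\le I}\mathbf 1_{A_i}\le J.\tag{7}$$

### 10.1 A large excess forces a cut

Fix $i$ and $m$. Suppose that (3) fails at $m$ and that the inequality in (4) holds for this pair. For every $\boldsymbol z\in P_i$, the failure of (3) gives

$$\langle\boldsymbol z,\boldsymbol Y\rangle>(4N+1)\langle\boldsymbol c_i,\boldsymbol Y\rangle-4N\sigma(m).$$

Both $\boldsymbol z$ and $\boldsymbol c_i$ have $\ell_1$ norm at most 1. Replacing $\boldsymbol Y$ by $m(\boldsymbol\mu(\boldsymbol a_i)-\boldsymbol\lambda_i)$ therefore changes each inner product by at most $\sigma(m)$. Dividing by $m$, we get

$$\langle\boldsymbol z,\boldsymbol\lambda_i-\boldsymbol\mu(\boldsymbol a_i)\rangle\le(4N+1)g_i+(8N+2)\sqrt{\Lambda/m}.$$

Consequently,

$$\zeta_i\le10N\sqrt{\Lambda/m}.\tag{8}$$

### 10.2 The probability of a cut

Suppose that $\zeta_i>0$, and let

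$$m^*=\Big\lfloor\frac{100N^2\Lambda}{\zeta_i^2}\Big\rfloor+1\le\frac{101N^2\Lambda}{\zeta_i^2}.$$

If $m^*>S$, then $\zeta_i^2\le100N^2\Lambda/S$.

If $m^*\le S$, then (8) is false at $m^*$. So $A_i$ occurs whenever $\ell_i\ge m^*$ and the inequality in (4) holds at $m^*$. Given $\mathcal F_i$, these two events are independent. The first has probability $1/m^*$, and the second has probability at least $1-2Ne^{-2\Lambda}\ge1/2$. Hence $\mathbb P(A_i\mid\mathcal F_i)\ge\zeta_i^2/(202N^2\Lambda)$.

In all cases,

$$\zeta_i^2\le202N^2\Lambda\,\mathbb P(A_i\mid\mathcal F_i)+\frac{100N^2\Lambda}S.$$

By (7), and since $I\le S$ and $J\ge11$,

$$\mathbb E\sum_{i\le I}\zeta_i^2\le202N^2\Lambda J+100N^2\Lambda\le225N^2\Lambda J.$$

The Cauchy–Schwarz and Jensen inequalities now give $\mathbb E\sum_{i\le I}\zeta_i\le15N\sqrt{\Lambda JS}$. ∎

## 11 Proofs of Theorems 2 and 1

### 11.1 Proof of Theorem 2

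Trial $i$ has at most $\ell_i$ trial steps. On $\mathcal E$, Lemma 3 and the definition of $\zeta_i$ show that each of them satisfies

$$\langle\boldsymbol x^k,\boldsymbol\lambda^k-\boldsymbol\mu(\boldsymbol a^k)\rangle\le5Ng_i+\zeta_i.$$

Combining this with Lemma 1, (5) and the replay bound, we obtain on $\mathcal E$

$$\max_{k,n}\,(Z_n^k)^+\le2\sigma(S)+4\sqrt{\Lambda JS}+\sum_{i\le I}\ell_i(5Ng_i+\zeta_i).$$

The right side is always nonnegative. Outside $\mathcal E$, the left side is at most $S$, which by (6) contributes at most 1 in expectation.

The quantities $g_i$ and $\zeta_i$ are $\mathcal F_i$-measurable, and $\mathbb E\{\ell_i\mid\mathcal F_i\}=\sum_{m\le S}1/m\le\Lambda$. By Lemma 4,

$$\mathbb E\max_{k,n}\,(Z_n^k)^+\le5N\Lambda\,\mathbb E\{\Gamma\}+(15N\Lambda+4)\sqrt{\Lambda JS}+3\sqrt{\Lambda S}.$$

Since $J=2N\Lambda$ and $N\Lambda\ge5.5$, the last two terms sum to

$$\Big(15\sqrt2+\frac{4\sqrt2}{N\Lambda}+\frac3{(N\Lambda)^{3/2}}\Big)N^{3/2}\Lambda^2\sqrt S\le23N^{3/2}\Lambda^2\sqrt S.\qquad∎$$

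### 11.2 From steps to turns

Fix any $\boldsymbol\nu\in[0,1]^N$. Suppose that $k$ steps are complete by turn $t$, and let $\mathcal T_k$ be the set of their turns. At most $2D$ other turns have elapsed, so

$$\begin{aligned}\nu_nt-\sum_{\tau\le t}r_n(\tau)\le2D&+D\sum_{j\le k}(\nu_n-r_n^j)+D\sum_{j\le k}\big(r_n^j-\mu_n(\boldsymbol a^j)\big)\\&+\sum_{\tau\in\mathcal T_k}\big(\mu_n(\boldsymbol a(\tau))-r_n(\tau)\big).\end{aligned}$$

The last two sums are martingales with at most $S$ and $DS$ increments, each of range 1. Their maxima over $k$ and $n$ exceed $\sigma(S)$ and $\sigma(DS)$, respectively, with probability at most $Ne^{-2\Lambda}\le1/S$ each. Therefore

$$\mathbb E\max_{t\le T,\,n}\Big(\nu_nt-\sum_{\tau\le t}r_n(\tau)\Big)^+\le D\,\mathbb E\max_{k\le S,\,n}\Big(\sum_{j\le k}(\nu_n-r_n^j)\Big)^++D\big(4+2\sigma(S)\big).\tag{9}$$

### 11.3 Proof of Theorem 1

Condition on the history at the start of an epoch, which fixes $\boldsymbol w=\boldsymbol c/\|\boldsymbol c\|_1$. For each proposal, the learner receives one fresh reward vector and nothing else. After the epoch ends, continue the learner with fictitious independent rewards until it has made $S$ proposals. The resulting sequence has the law of an isolated run with weights $\boldsymbol w$.

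The terms of the shortfall are nonnegative, and $\|\boldsymbol c\|_1\le1$. So the epoch's contribution to $\Gamma$ is at most the realized shortfall of this full run, whose conditional expectation is at most $B$.

By Lemma 2, there are at most $J$ epochs, so $\mathbb E\{\Gamma\}\le JB=2N\Lambda B$. Theorem 2 and (9) with $\boldsymbol\nu=\boldsymbol\lambda$ now give (2), because $4+2\sigma(S)\le N^{3/2}\Lambda^2\sqrt S$. The bounds on the number of starts and stored profiles follow from Lemma 2. ∎

## 12 Proof of Theorem 3

**The variant.** The target is $\boldsymbol\lambda+\theta\boldsymbol u$. Initially, $\theta$ is the largest value for which the target lies in $[0,1]^N$, so $\theta\ge\theta^*$.

In an epoch with weights $\boldsymbol w=\boldsymbol c/\|\boldsymbol c\|_1$, run $M=\lceil2\Lambda\rceil$ independent copies of the learner. Take proposals in cycles, one from each copy. After $s$ complete cycles, let $V_s$ be the largest total $\boldsymbol w$-weighted reward received by a copy, and set

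$$U_s=\frac{V_s+2B+\sigma(s)}s.$$

If the epoch continues, replace $\theta$ by the largest $\theta'\in[0,\theta]$ with $\langle\boldsymbol w,\boldsymbol\lambda+\theta'\boldsymbol u\rangle\le U_s$. If there is none, set $\theta=0$.

**The target stays optimistic.** Extend each copy to a full run as in Section 11.3. By Markov's inequality and independence, some copy has realized regret at most $2B$, except with probability $2^{-M}\le(NS)^{-2}$. Here realized regret is the sum inside the expectation in Definition 3.

Except with probability $2MSe^{-2\Lambda}$, the total reward of every copy after every $s$ rounds is within $\sigma(s)$ of the sum of its means.

Let $\mathcal E'$ be the event that both statements hold in all epochs. A union bound over at most $J$ epochs gives $S\,\mathbb P(\mathcal E'^c)=O(1)$. On $\mathcal E'$,

$$h(\boldsymbol w)\le U_s\le h(\boldsymbol w)+\frac{2B+2\sigma(s)}s.\tag{10}$$

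By (1) and the first inequality, $\theta^*$ is always an admissible value of $\theta'$. Hence $\theta\ge\theta^*$ throughout, on $\mathcal E'$.

**Bounding $\Gamma$.** For every trial,

$$g_i\le\big(h(\boldsymbol w)-\langle\boldsymbol w,\boldsymbol\mu(\boldsymbol a_i)\rangle\big)+\big(\langle\boldsymbol w,\boldsymbol\lambda_i\rangle-h(\boldsymbol w)\big)^+.$$

The first terms have expected sum at most $JMB$.

The second term is at most 1 in the first cycle. On $\mathcal E'$, it is at most $(2B+2\sigma(s))/s$ in cycle $s+1$, by (10). So in an epoch with $v$ proposals, the second terms sum to at most $M+2M\Lambda B+4\sqrt{M\Lambda v}$. Summing over the epochs,

$$\mathbb E\{\Gamma\}\le JM(1+B+2\Lambda B)+4\sqrt{M\Lambda JS}+O(1)=\tilde O\big(NB+\sqrt{NS}\big).$$

On $\mathcal E'$, all targets dominate $\boldsymbol\nu=\boldsymbol\lambda+\theta^*\boldsymbol u$, so $\sum_{j\le k}(\nu_n-r_n^j)\le Z_n^k$. The complement of $\mathcal E'$ adds $O(1)$ in expectation. Theorem 2 and (9) complete the proof. ∎

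## 13 Proof of Theorem 4

Only Agent 1 has a choice of action. It picks a pair $(j,v)\in\{1,\dots,N\}\times\{0,\dots,B\}$. A game is specified by hidden values $v_1,\dots,v_N$.

If $v=v_j$, the play is a *hit*: agent $j$ receives 1 and every other agent receives $1/2$. Otherwise it is a *miss*, and all agents receive 0. Let $\lambda_n=\frac{N+1}{2N}$ for all $n$. The uniform mixture of the $N$ hits shows that $\boldsymbol\lambda\in\overline C$.

Given $\boldsymbol w$, the optimal profile is the hit of an index $j$ that maximizes $w_j$. The learner tries the values $v$ for this $j$ until it hits, and then stays. It misses at most $B$ times, so its regret is at most $B$.

Now draw $v_1,\dots,v_N$ independently and uniformly, and fix any algorithm. After turn $T$, extend the algorithm so that it finds all remaining hits. Let $X_j$ be the number of distinct misses with index $j$ before the first hit with that index.

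Given the history, an undiscovered $v_j$ is uniform on its untried values. Hence $X_j$ is uniform on $\{0,\dots,B\}$. The sum $X=\sum_jX_j$ satisfies $\mathbb E\{X\}=NB/2$ and $X\le NB$. There are two cases.

- Some hit $j$ is not played by turn $T$. Then agent $j$ never receives more than $1/2$, so $R_j(T)\ge\frac T{2N}\ge\frac{NB}2\ge\frac X2$.
- All hits are played by turn $T$. Then there were at least $X$ misses. A hit leaves the sum of the signed deficits unchanged, and a miss raises it by $\frac{N+1}2$. So some agent has $R_n(T)\ge\frac{N+1}{2N}X\ge\frac X2$.

Thus $\mathbb E\{\max_nR_n(T)\}\ge NB/4$ on average over the family, and hence in one of its games. ∎

## 14 Proofs of the Corollaries

### 14.1 Proof of Corollary 1

The learner goes through the profiles in cyclic lexicographic order. It leaves the current profile when, after $m$ plays, its sum of $\langle\boldsymbol w,\boldsymbol r-\boldsymbol\lambda\rangle$ is below $-\sigma(m)$. Besides its inputs, it stores one profile and two numbers.

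With probability at least $1-2S^2e^{-2\Lambda}\ge1-1/S$, each of these sums is within $\sigma(m)$ of its mean. Assume that this event occurs. By (1), some profile has $\langle\boldsymbol w,\boldsymbol\mu(\boldsymbol a)-\boldsymbol\lambda\rangle\ge0$. Such a profile is never left, so no profile is visited twice.

Consider a profile that is played $m$ times, and let $g=\langle\boldsymbol w,\boldsymbol\lambda-\boldsymbol\mu(\boldsymbol a)\rangle^+$. It was not left after $m-1$ plays, so $(m-1)g\le2\sigma(m)$. Hence $mg\le3\sigma(m)$.

By the Cauchy–Schwarz inequality, the learner has shortfall at most $3\sqrt{\Lambda K^NS}+1$. Theorem 1 and Section 3.2 give the result. ∎

### 14.2 Proof of Corollary 2

Choose a constant $C'$, depending on $C$, $N$ and $D$, such that $F_k=C'k^22^{\alpha k}$ is at least $2D$ and bounds the right side of (2) for $T=2^k$. Let

$$Q_k=5kF_k,\qquad\varepsilon_k=2Q_{k+1}/2^k.$$

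Note that $\varepsilon_k\to0$.

The algorithm runs in stages of length $2^k$, starting from the first $k$ with $2^k\ge2D$. A stage consists of *attempts*. Each attempt is a fresh run of Algorithm 1 with horizon $2^k$, truncated at the end of the stage. The first $k$ attempts use the targets $\min\{\lambda_n+\varepsilon_k,1\}$, and later attempts use $\boldsymbol\lambda$.

If an agent's deficit within an attempt, relative to that attempt's target, exceeds $4F_k$, it sends an alarm. All agents start a new attempt within $D$ turns. So no attempt accumulates a deficit above $5F_k$.

By Theorem 1 and Markov's inequality, an attempt whose target is in $\overline C$ is aborted with conditional probability at most $1/4$. Hence stage $k$ has more than $2k$ attempts with probability at most $4^{-k}$. By the Borel–Cantelli lemma, almost surely each sufficiently late stage $k$ raises the deficit by at most $2Q_k$ at any time. Summing over the stages proves the first claim.

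Suppose now that $\delta(\boldsymbol\lambda)>0$. For large $k$, the raised target is $\boldsymbol\lambda+\varepsilon_k\boldsymbol 1$ and lies in $\overline C$. By the same argument, almost surely there is a $k_0$ such that every stage $k\ge k_0$ has at most $k$ attempts, all with this target.

During such a stage, the signed deficit relative to $\boldsymbol\lambda$ rises by at most $Q_k$. Over the whole stage, it changes by at most $Q_k-\varepsilon_k2^k\le-Q_{k+1}$. So throughout stage $k>k_0$, it is at most a finite random constant minus $\sum_{j=k_0+1}^{k-1}Q_j$. This tends to $-\infty$, which proves the second claim. ∎
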